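# Distribution-free confidence bounds for the Lévy measure and the price of the small jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct confidence bounds for the intensity $\lambda_\varepsilon$ of the jumps larger than $\varepsilon$ of a Lévy process observed $n$ times at step $\Delta$. Their level is guaranteed in finite samples for every Lévy process, every $\Delta$ and every $\varepsilon$. We study their length when $\Delta\to0$ and $T=n\Delta\to\infty$ at arbitrary polynomial speeds. For this we assume a moment of some positive order, and a Lévy density $f$ that is bounded outside every neighborhood of 0, continuous at $\pm\varepsilon$, and positive at one of these two points. With no condition on the behavior of $f$ at the origin, we find the order of the shortest valid bound and attain it. When the real part of the exponent is regularly varying with positive index, we also find the constants. The least median excess of a valid upper bound is then asymptotic to
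$$z_\alpha\sqrt{\lambda_\varepsilon/T}+\pi\,\frac{f(\varepsilon)+f(-\varepsilon)}{U_n},$$
where $U_n$ is an explicit frequency. Knowing the law of the small jumps would not reduce it. Vanishing thresholds are covered under rescaled assumptions, and we obtain intervals of optimal order for a Lévy density that is locally decreasing with nonzero slope.

**Keywords.** Confidence bounds, Lévy measure, Small jumps, Beurling–Selberg functions.

**AMS Classification.** 60G51, 62G15, 62G20, 62M05.

## 1 Introduction

Lévy processes are the basic model for quantities that move by jumps, from asset prices to insurance claims. In most applications the first question is how often a jump exceeds a given size $\varepsilon$. The answer is $\lambda_\varepsilon=\nu(\{|y|>\varepsilon\})$, where $\nu$ is the Lévy measure. If the whole path is observed, the number of such jumps is a Poisson variable, and exact confidence bounds for $\lambda_\varepsilon$ require no assumption on $\nu$.

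Suppose instead that we only observe
$$Y_j=X_{j\Delta}-X_{(j-1)\Delta},\qquad j=1,\dots,n,\qquad T=n\Delta .$$
The number $\boldsymbol n(\varepsilon)$ of increments with $|Y_j|>\varepsilon$ is binomial with parameter $F_\Delta(\varepsilon)=\mathbb P(|X_\Delta|>\varepsilon)$. The discrepancy
$$d=\lambda_\varepsilon-\frac{F_\Delta(\varepsilon)}{\Delta}\tag{1}$$
depends on the small jumps. Duval and Mariucci [7] base their estimator of the Lévy density on $\boldsymbol n(\varepsilon)/T$. Their risk bounds contain $d$ and the probability $v_\Delta(\varepsilon)$ that the small jumps alone exceed $\varepsilon$. They identify the lack of control of the small jumps as the obstacle both to optimality and to a data-driven procedure.

The literature deals with (1) in two ways:

- by bounding it under conditions on $\nu$ near $0$ and near $\pm\varepsilon$ [4, 8, 9, 10];
- by passing to a spectral estimator, under conditions on the smoothness and the tails of $\nu$ that control its bias [13, 16, 17, 20].

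In both cases the coverage of the resulting confidence sets depends on hypotheses about the unknown measure. Our purpose is to determine what can be asserted about $\lambda_\varepsilon$ with no such hypothesis, and what the small jumps then cost.

We prove that (1) can be bracketed from the data, for every Lévy process and in finite samples (Theorem 1). The starting point is that $\nu$ is a positive measure. Hence $\lambda_\varepsilon$ lies between the integrals of a minorant and a majorant of $\mathbb 1_{|y|>\varepsilon}$. We choose these functions with almost bounded spectrum, so that their integrals can be estimated with a computable error.

The other results concern the length of the bounds. They require the assumptions (H1)–(H3) of Section 2: a polynomial high frequency regime, a moment of positive order, and a Lévy density $f$ that is bounded outside neighborhoods of the origin and continuous at $\pm\varepsilon$, with $f^*=f(\varepsilon)+f(-\varepsilon)>0$. Let $\varphi$ be the characteristic function of $X_\Delta$, and define $U_n$ by
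$$U_n^2\int_{1/\varepsilon}^{U_n}\frac{|\varphi(u)|^{-2}-1}{u^2}\,du=Tf^*.\tag{2}$$
Whatever the behavior of $f$ at the origin, our bounds miss $\lambda_\varepsilon$ by an amount of order
$$R_n=\sqrt{\lambda_\varepsilon/T}+f^*/U_n,$$
and no valid bound does better (Theorems 2 and 3). The lower bound holds at each given process, and it also applies to a statistician who knows the law of the small jumps.

If the real part of the exponent is regularly varying with positive index, the two terms have the exact constants $z_\alpha$ and $\pi$. This additional condition holds whenever there is a Brownian part.

Section 2 contains the notation and the assumptions. Section 3 constructs and studies the bracket for (1). Section 4 gives the confidence bounds, their optimality, the extension to monotone densities and examples. The theorems are proved in Section 5 and the auxiliary lemmas in Section 6.

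## 2 Notations and preliminaries

Let $X$ have Lévy triplet $(b,\Sigma^2,\nu)$ and exponent
$$\psi(u)=ibu-\frac{\Sigma^2u^2}{2}+\int\big(e^{iuy}-1-iuy\mathbb 1_{|y|\le1}\big)\nu(dy).$$
We write $\Psi=-\operatorname{Re}\psi$, $\mu$ for the law of $X_\Delta$, $\varphi=e^{\Delta\psi}$ and $H(y)=\mathbb 1_{|y|>\varepsilon}$. The functions $\sqrt{|\psi|}$ and $\sqrt\Psi$ are subadditive [2, §7]. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Throughout, $\alpha\in(0,1/2)$ is fixed.

For $r>0$, put
$$b(r)=b+\int y(\mathbb 1_{|y|\le r}-\mathbb 1_{|y|\le1})\,\nu(dy),\qquad \sigma^2(r)=\Sigma^2+\int_{|y|\le r}y^2\nu(dy).$$
The activity of $X$ at scale $r$ is measured by Pruitt's function [18],
$$h(r)=\lambda_r+\sigma^2(r)/r^2+|b(r)|/r .$$

**Beurling's function.** There is an entire function $B^+$ of exponential type 1 such that, on the real line,
$$B^+\ge\mathbb 1_{[0,\infty)},\qquad\int(B^+-\mathbb 1_{[0,\infty)})=\pi,\qquad|B^+(t)-\mathbb 1_{t\ge0}|+|(B^+)'(t)|\le\frac{C}{1+t^2}.\tag{3}$$
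It is $B^+(t)=(1+B(t/2\pi))/2$, where $B$ is Beurling's majorant of the sign function [21]. We put $B^-(t)=1-B^+(-t)\le\mathbb 1_{t>0}$. We also fix an even $C^\infty$ function $\theta$ with $\mathbb 1_{[-1/4,1/4]}\le\theta\le\mathbb 1_{[-1/2,1/2]}$.

**An empirical Bernstein inequality.** Take $m\ge2$ i.i.d. variables $\xi_j$ with values in an interval of length $M$. Let $A$ be their mean and $S^2$ their unbiased sample variance. By [14, Theorems 4 and 10], with probability at least $1-5e^{-L}$,
$$|A-\mathbb E\xi_1|\le S\sqrt{\frac{2L}m}+\frac{7ML}{3(m-1)},\qquad S\le\sqrt{\operatorname{Var}\xi_1}+M\sqrt{\frac{2L}{m-1}}.\tag{4}$$

**Assumptions.** The following conditions are used only to study length. The process is fixed, $\Delta$ and $\varepsilon$ may depend on $n$, and $a\in(0,1)$ is an arbitrarily small constant.

**(H1)** The measure $\nu$ has a density $f$, and $f^*=f(\varepsilon)+f(-\varepsilon)>0$. For every $\eta>0$ we have $\sup_{|y|\ge\eta\varepsilon}f(y)=O(f^*)$. Moreover,
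$$\lim_{s\to0}\limsup_n\sup_{|t|\le s}|f(\pm\varepsilon(1+t))-f(\pm\varepsilon)|/f^*=0.$$

**(H2)** $\int_{|y|>1}|y|^a\nu(dy)<\infty$.

**(H3)** For large $n$, we have $n^{-1/a}\le\varepsilon\le1/a$, $\ \Delta h(\varepsilon)\le n^{-a}$ and $T\varepsilon f^*\ge n^a$.

For fixed $\varepsilon$, (H1) says that $f$ is bounded outside every neighborhood of 0 and continuous at $\pm\varepsilon$, with $f^*>0$. Condition (H3) then holds for $\Delta=n^{-\tau}$ with any $\tau\in(0,1)$. In general, (H3) is a polynomial counterpart of the conditions $\lambda_\varepsilon\Delta\to0$ and $nF_\Delta(\varepsilon)\to\infty$ of [7].

Exact constants require one more condition.

**(H4)** $\Psi$ is regularly varying at infinity with index $\kappa>0$.

Finally, put $V(U)=\int_{1/\varepsilon}^U(|\varphi|^{-2}-1)u^{-2}du$. Under (H1), $U^2V(U)$ increases strictly from 0 to $\infty$, so (2) has a unique solution.

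## 3 Main results

### 3.1 Estimation strategy

Let $n\ge6$, $m=\lfloor n/3\rfloor$, $\beta\in(0,1)$ and $L=\log(20/\beta)$. We use three consecutive blocks of $m$ increments.

1. The first block selects a frequency $U$, a majorant $\phi^+$ and a minorant $\phi^-$.
2. The second block provides a point at which to linearize $\log\varphi$ on $[-U,U]$.
3. The third block estimates the linear term.

Let $\varphi_1,\varphi_2$ be the empirical characteristic functions of the first two blocks, and set
$$D=8\varepsilon+8\max_{j\le m}|Y_j|,\qquad\delta=8\sqrt{\frac{L+\log(nD/\varepsilon)}{m}}.$$
The next lemma replaces the usual moment conditions by the observed quantity $D$.

**Lemma 1.** *For every Lévy process there is an event $\Omega$, determined by the first two blocks, with $\mathbb P(\Omega)\ge1-5e^{-L}$ and the following property. On $\Omega\cap\{\delta\le1/4\}$,*
$$\max_{i=1,2}\ \sup_{|u|\le n/\varepsilon}|\varphi_i(u)-\varphi(u)|\le\delta,\qquad\mu(|y|>D/4)\le\frac Lm,\qquad\Delta\nu(|y|>D/4)\le\frac{4L}m.$$

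The set of admissible frequencies is
$$\mathcal U=\Big\{U\in[1/\varepsilon,n/\varepsilon]:\min_{|u|\le U}|\varphi_1(u)|\ge4\delta\Big\}.$$
If $\mathcal U$ is empty, or if $\varphi_2$ vanishes somewhere on the selected interval $[-U,U]$, all upper bounds below are set to $+\infty$ and all lower bounds to $-\infty$.

### 3.2 Statistical properties of $\widehat d^\pm$

#### 3.2.1 Construction of $\widehat d^\pm$

Let $U\in\mathcal U$ and a real function $\phi\in C_c^\infty(\mathbb R\setminus\{0\})$ be chosen from the first block. Write $\phi(y)=\int e^{iuy}w(u)\,du$. With the continuous logarithm vanishing at 0, define
$$\chi(y)=\int_{-U}^U\Big(\log\varphi_2(u)-1+\frac{e^{iuy}}{\varphi_2(u)}\Big)w(u)\,du,\qquad I=\int_{-U}^U\frac{|w(u)|}{|\varphi_1(u)|^2}\,du.$$
The function $\chi$ is real. Let $G$ be either $H$ or $0$. Let $A$ and $S^2$ be the mean and the sample variance of $(\chi-G)(Y_j)$ over the third block. The margin of error is
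$$\mathcal E=S\sqrt{\frac{2L}m}+\frac{40L(1+I)}m+4\Big(1+\max_{|u|\le U}|\log\varphi_2(u)|\Big)\int_{|u|>U}\frac{u^2}{U^2}|w(u)|\,du.$$

**Proposition 1.** *Put $\chi_*(y)=\int_{-U}^Ue^{iuy}w(u)\varphi(u)^{-1}du$. For every Lévy process, on $\Omega\cap\{\mathcal U\ne\emptyset\}$ and outside an event of probability at most $6e^{-L}$,*
$$\Big|\Delta\int\phi\,d\nu-\int G\,d\mu-A\Big|\le\mathcal E-\frac{4L}m,\tag{5}$$
$$S\le\|\chi_*-G\|_{L_2(\mu)}+14(1+I)\sqrt{L/m}.\tag{6}$$

We now choose $U$ and $\phi$. Put
$$N=\#\{j\le m:\varepsilon<|Y_j|\le2\varepsilon\},\qquad V_1(U)=\int_{1/\varepsilon}^U\frac{|\varphi_1(u)|^{-2}-1}{u^2}\,du.$$
Let $\widehat U$ be the smallest minimizer over $\mathcal U$ of
$$\Gamma(U)=\frac{N}{\varepsilon U}+LUV_1(U).$$
For $U=\widehat U$ and $U'=(1-1/\log n)U$, set
$$\phi^\pm(y)=\theta(y/D)\Big\{H(y)+\theta\big(|y|/\varepsilon-1\big)\big[B^\pm\big(U'(|y|-\varepsilon)\big)-H(y)\big]\Big\}.\tag{7}$$
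These functions are smooth and vanish on $[-\varepsilon/2,\varepsilon/2]$.

**Definition 1.** *Let $A^\pm,\mathcal E^\pm$ correspond to $(\widehat U,\phi^\pm,G=H)$. We set $\widehat d^\pm=(A^\pm\pm\mathcal E^\pm)/\Delta$.*

#### 3.2.2 Non-asymptotic and asymptotic results

**Theorem 1.** *For every Lévy process and all $n\ge6$, $\Delta>0$, $\varepsilon>0$ and $\beta\in(0,1)$,*
$$\mathbb P\big(\widehat d^-\le d\le\widehat d^+\big)\ge1-\beta.$$

**Theorem 2.** *Assume (H1)–(H3) and let $\beta=\beta_n\in[n^{-2},1)$. There is a constant $C$ such that, for large $n$ and with probability at least $1-\beta$,*
$$|\widehat d^\pm-d|\le C\sqrt L\,\frac{f^*}{U_n}+o\big(\sqrt{\lambda_\varepsilon/T}\big).\tag{8}$$
*If (H4) also holds, then on the same event*
$$\widehat d^\pm=d\pm\frac{\pi f^*}{U_n}+o(R_n).\tag{9}$$
*The remainders are bounded by deterministic sequences.*

#### 3.2.3 Some remarks on Theorems 1 and 2

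**Confidence bands.** With $\beta=n^{-2}$, Theorem 1 holds simultaneously at $n$ thresholds with probability at least $1-1/n$. One can add these brackets to any distribution-free band for $F_\Delta(\cdot)/\Delta$ and use the monotonicity of $\varepsilon\mapsto\lambda_\varepsilon$ between thresholds. This gives a band that is valid for every Lévy process.

**Relation to other works.** The closest results are the functional central limit theorems of Nickl and Reiß [16] and of Nickl, Reiß, Söhl and Trabs [17], and the bootstrap bands of Kato and Kurisu [13]. They give asymptotic coverage under regularity conditions. The bounds of [8] are non-asymptotic, but they assume a stable-type envelope for $f$.

Several ingredients of our construction are classical. The linearization of $\log\varphi$ underlies the spectral approach [15, 16], and one-step corrections with sample splitting are standard in semiparametric statistics [19]. Beurling's function is the extremal function behind smoothing inequalities of Esseen type [21]. Distribution-free one-sided inference was developed by Donoho [5]. Bias-aware intervals for mixtures with a known kernel are studied in [11].

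## 4 Statistical properties of the confidence bounds

Let $\beta<\alpha$. Let $\underline F$ and $\overline F$ be the exact binomial (Clopper–Pearson) bounds for $F_\Delta(\varepsilon)$ based on $\boldsymbol n(\varepsilon)$, each with error probability $\alpha-\beta$. Define
$$\underline\lambda=\underline F/\Delta+\widehat d^-,\qquad\overline\lambda=\overline F/\Delta+\widehat d^+.$$

**Corollary 1.** *For every Lévy process, each of $\underline\lambda,\overline\lambda$ has coverage at least $1-\alpha$. Moreover:*

*(i) Under (H1)–(H3), with $\beta=\alpha/2$, we have $\overline\lambda-\underline\lambda\le CR_n$ with probability at least $1-\alpha$ for large $n$.*

*(ii) Under (H1)–(H4), with $\beta=\alpha/n$, there are variables $Z_n$ converging in law to $\mathcal N(0,1)$ such that*
$$\overline\lambda-\lambda_\varepsilon=(z_\alpha+Z_n)\sqrt{\frac{\lambda_\varepsilon}T}+\frac{\pi f^*}{U_n}+o_{\mathbb P}(R_n).$$
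*The same expansion holds for $\lambda_\varepsilon-\underline\lambda$, with $-Z_n$ in place of $Z_n$.*

For the converse, let $\mathscr M_n$ be the set of Lévy processes with exponent
$$\psi(u)+\int(e^{iuy}-1)(\widetilde f-f)(y)\,dy,$$
where $\widetilde f$ is a Lévy density equal to $f$ on $[-\varepsilon/2,\varepsilon/2]$. These processes differ from $X$ only through their jumps larger than $\varepsilon/2$.

**Theorem 3.** *Assume (H1)–(H3). Let $\widetilde\lambda_n$ be any upper confidence bound with coverage at least $1-\alpha$ for every process in $\mathscr M_n$. For all $t\ge0$ and $\eta>0$ there is $c>0$, not depending on $\widetilde\lambda_n$, such that under the law of $X$*
$$\liminf_n\mathbb P\Big(\widetilde\lambda_n-\lambda_\varepsilon\ge t\sqrt{\frac{\lambda_\varepsilon}T}+c\,\frac{f^*}{U_n}\Big)\ge\Phi(z_\alpha-t)-\eta.$$
*If (H4) also holds, every $c<\pi$ is allowed. The corresponding statements hold for lower confidence bounds.*

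### 4.1 Discussion

With $t$ small, Theorem 3 shows that the order in Corollary 1(i) is optimal. Under (H4), it shows that Corollary 1(ii) is asymptotically optimal for every quantile of the excess of order greater than $\alpha$. This is the criterion used in [1]. In particular, the least median excess is asymptotic to
$$z_\alpha\sqrt{\lambda_\varepsilon/T}+\pi f^*/U_n.$$

The first term is the error under continuous observation. The second term is therefore the whole cost of sampling. Since all processes in $\mathscr M_n$ have the same small jumps, ignorance of their law costs nothing more at first order.

The constant $\pi$ has a simple meaning. Near $\pm\varepsilon$, gather the mass of $\nu$ close to the points of a lattice of span slightly below $2\pi/U_n$. The small jumps make this change invisible. According to the position of the lattice, $\lambda_\varepsilon$ moves up or down by as much as the mass of half a cell on each side. Hiding a perturbation at frequencies where $\varphi$ is small is a familiar device [12, 15]. What gives the exact constant is that the lattice and Beurling's function solve dual extremal problems.

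#### 4.1.1 Monotone Lévy densities

The same method bounds $f$ itself under a shape constraint, in the spirit of [6]. Fix $\varepsilon$ and take $\beta=\alpha$. Let $U$ be the largest element of $\mathcal U$ with $U^2\int_{1/\varepsilon}^U|\varphi_1|^{-2}\le T\varepsilon^{-3}$. Apply Section 3.2.1 with $G=0$ to the derivatives of
$$\Theta^\pm(y)=\mathbb 1_{y>\varepsilon}+\theta(y/\varepsilon-1)\big[B^\pm(U'(y-\varepsilon))-\mathbb 1_{y>\varepsilon}\big],$$
and put $\widehat f^\pm=(A^\pm\pm\mathcal E^\pm)/\Delta$. Let $W_n$ solve $W_n^2\int_{1/\varepsilon}^{W_n}|\varphi|^{-2}=T\varepsilon^{-3}$.

**Theorem 4.** *(i) If $\nu$ has a nonincreasing density $f$ on $[\varepsilon/2,3\varepsilon/2]$, then $\mathbb P(\widehat f^-\le f(\varepsilon)\le\widehat f^+)\ge1-\alpha$ for all $n\ge6$ and $\Delta>0$.*

*(ii) Assume in addition (H1)–(H3), and that $f$ is $C^1$ near $\varepsilon$ with $f'(\varepsilon)<0$. For large $n$, we have $\widehat f^+-\widehat f^-\le C/W_n$ with probability at least $1-\alpha$. Every interval with property (i) has length at least $c/W_n$ with probability at least $1/2-\alpha$, for some $c>0$.*

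### 4.2 Examples

Fix $\varepsilon$, assume (H1)–(H3), and suppose that $\Psi(u)\sim\varsigma u^\kappa$ with $\varsigma,\kappa>0$. Lemma 5 below gives
$$R_n\asymp T^{-1/2}+(\Delta/\log n)^{1/\kappa}.$$
If $\Delta=n^{-\tau}$, the second term dominates exactly when $\tau<\kappa/(2+\kappa)$, and then
$$\frac{\pi f^*}{U_n}\sim\pi f^*\Big(\frac{2\varsigma\Delta}{(1-\tau-\tau/\kappa)\log n}\Big)^{1/\kappa}.\tag{10}$$

**Compound Poisson and Gamma processes.** Here $\Delta\Psi\to0$ uniformly on $[0,n]$, so $V(n)=O(\Delta)$. The first term of (8) is therefore negligible. For every $\tau\in(0,1)$, the bounds with $\beta=\alpha/n$ are asymptotically as accurate as under continuous observation.

**Cauchy process.** For $f(y)=1/(\pi y^2)$ and $\tau<1/3$, (10) equals
$$\frac{4\Delta}{(1-2\tau)\varepsilon^2\log n}.$$
The true discrepancy is only $O(\Delta^2/\varepsilon^3)$ by [7], but Theorem 3 shows that the data cannot certify this. Assumptions (H1)–(H4) also allow vanishing thresholds, down to $\varepsilon$ of order $n^a\Delta$.

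**Inverse Gaussian process.** For $f(y)=e^{-y}y^{-3/2}\mathbb 1_{y>0}$ we have $\Psi(u)\sim\sqrt{2\pi u}$. For $\tau<1/5$, (10) equals
$$\frac{8\pi^2f(\varepsilon)\Delta^2}{(1-3\tau)^2\log^2n}.$$
This is much smaller than the bound $O(\Delta)$ on $d$ obtained in [7].

**Processes with a Brownian part.** If $\Sigma>0$, then $\Psi(u)\sim\Sigma^2u^2/2$ for every $\nu$. Valid bounds reach the accuracy of continuous observation if and only if $n\Delta^2=o(\log n)$. For $\tau<1/2$, (10) equals
$$\pi f^*\Sigma\sqrt{\frac{\Delta}{(1-3\tau/2)\log n}}.$$

### 4.3 Conclusion

The effect of the small jumps on $\boldsymbol n(\varepsilon)/T$ can be bounded from the data for every Lévy process. Under (H1)–(H3), its cost is governed by $U_n$, and no estimate of $v_\Delta(\varepsilon)$ is needed. We have not studied the length when $\Delta$ is fixed, nor the exact constant when (H4) fails and $f^*/U_n$ is not negligible. The numerical constants in $\delta$ and $\mathcal E$ are conservative, and we make no claim about the length in moderate samples.

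## 5 Proofs

The constants $c,C$ may change from line to line and do not depend on $n$ or $\beta$. We write $\ell=\log n$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$.

### 5.1 Proof of Proposition 1 and Theorem 1

If $\mathcal U\neq\emptyset$, then $\delta\le1/4$. On $\Omega$, for $|u|\le U$,
$$\tfrac34|\varphi_1|\le|\varphi|\le\tfrac54|\varphi_1|,\qquad|\varphi_2|\ge\tfrac12|\varphi_1|\ge2\delta.\tag{11}$$
Thus $\zeta=\varphi/\varphi_2-1$ satisfies $|\zeta|\le1/2$. By uniqueness of the continuous logarithm,
$$\Delta\psi=\log\varphi_2+\operatorname{Log}(1+\zeta)\quad\text{on }[-U,U],\qquad|\operatorname{Log}(1+\zeta)-\zeta|\le|\zeta|^2.$$
Since $\phi$ vanishes near 0, Fubini's theorem gives $\int\psi w=\int\phi\,d\nu$. Also $\int\chi\,d\mu=\int_{-U}^U(\log\varphi_2+\zeta)w$. Hence
$$\Big|\Delta\int\phi\,d\nu-\int\chi\,d\mu\Big|\le4J^2+\int_{|u|>U}|\Delta\psi||w|,\qquad J^2:=\int_{-U}^U\frac{|\varphi_2-\varphi|^2}{|\varphi_1|^2}|w|.$$

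For $|u|>U$, subadditivity gives $|\psi(u)|\le(2u/U)^2\max_{[-U,U]}|\psi|$. So the integral over $|u|>U$ is at most the last term of $\mathcal E$.

Conditionally on the first block, $\mathbb EJ\le\sqrt{I/m}$, and changing one increment changes $J$ by at most $2\sqrt I/m$. By McDiarmid's inequality, outside an event of probability $e^{-L}$,
$$J\le(1+\sqrt{2L})\sqrt{I/m}\le2\sqrt{LI/m}.$$

By (11), $\chi-G$ takes its values in an interval of length $1+4I$. Apply (4) conditionally on the first two blocks. Then (5) follows from
$$16I+\tfrac{14}3(1+4I)+4\le40(1+I).$$
Up to an additive constant, $\chi-\chi_*$ is bounded by
$$\int_{-U}^U|w|\,|\varphi_2^{-1}-\varphi^{-1}|\le\tfrac83\sqrt I\,J\le6I\sqrt{L/m}.$$
The second inequality of (4) now gives (6).

For Theorem 1, note that $\phi^-\le H\le\phi^++\mathbb 1_{|y|>D/4}$. Lemma 1 and (5), applied to both functions, give $\widehat d^-\le d\le\widehat d^+$ outside an event of probability $17e^{-L}=17\beta/20$. □

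### 5.2 Proof of Theorem 2

**Preliminary.** The construction is equivariant under a change of spatial scale. From now on we replace $X$ by $X/\varepsilon$ and take $\varepsilon=1$. Put
$$p=\Delta\lambda_1,\qquad g=\Delta f^*,\qquad\rho=\sqrt{p/n},\qquad r=n^{-a/5}.$$
By (H1) and (H3), $n^{a-1}\le g\le Cp\le Cn^{-a}$. Moreover $\Delta R_n=\rho+g/U_n$ and $L\le3\ell$, and $\ell^j/n=o(\rho)$ for every $j$.

From (H3) we have
$$|\Delta\psi(u)|\le2n^{-a}(1\vee u^2).\tag{12}$$
Together with the subadditivity of $\sqrt\Psi$, this gives, for large $n$,
$$\tfrac12\le|\varphi(u+v)/\varphi(u)|\le2\qquad\text{if }|\varphi(u)|\ge1/n\text{ and }|v|\le n^{a/4}.\tag{13}$$

We use four lemmas, all under (H1)–(H3). Let $\mu_\eta$ be the law of $X_\Delta$ after the jumps larger than $\eta$ have been removed.

**Lemma 2.** *(i) For every $s>0$ and all sufficiently small $\eta>0$, $\mu_\eta(|y|>s)=O(n^{-20})$.*

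*(ii) On $\{|y|\ge1/4\}$, $\mu$ is the sum of a measure of mass $O(n^{-20})$ and a measure of mass $O(p)$ with density $O(g)$.*

*(iii) $F_\Delta(1)\sim p$. With probability $1-O(n^{-3})$, we have $cng\le N\le Cng$ and $D\le n^C$.*

**Lemma 3.** *Let $1/r\le U\le n$ and $8\le D\le n^C$. The functions (7) satisfy $|\phi^\pm|\le C$ and $|w(u)|\le C\min(D,1/|u|)$. With $U''=(1-1/(2\ell))U$,*
$$|w(u)|\le C_j|u|^{-j}\qquad\text{for }|u|\ge U''\text{ and every }j\ge1.\tag{14}$$

**Lemma 4.** *Let $1/r\le U\le n$, with $|\varphi|\ge n^{-1/2}$ on $[-U,U]$. Suppose that $\phi$ vanishes on $[-1/2,1/2]$, that $\int|w|\le Cn$, and that (14) holds. Then*
$$\|\chi_*-\phi\|_{L_2(\mu)}^2\le Cr\min\{p\|\phi\|_\infty^2,\,g\|\phi\|_2^2\}+Cg\int_{-U}^U\frac{|w|^2(1\wedge r^2u^2)}{|\varphi|^2}\,du+O(n^{-10}).$$

**Lemma 5.** *For large $n$, $U_n\ge n^{a/2}$ and $|\varphi|^{-2}\le8ng$ on $[0,U_n]$.*

*Suppose further that (H4) holds and $U_n\le\ell\sqrt{ng}$. Then $2\Delta\Psi(U_n)\sim\log(ng/U_n)\asymp\ell$, and for every $\eta\in(0,1)$ there is $\gamma\in(0,a/2)$ such that, for large $n$,*
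$$V((1-\eta)U_n)\le n^{-\gamma}V(U_n),\qquad\sup_{|u|\ge(1+\eta)U_n}|\varphi(u)|^2\le n^{-\gamma}\frac{U_n}{ng}.\tag{15}$$

We work on the intersection of the event used in Section 5.1 and the event of Lemma 2(iii). It has probability at least $1-\beta$ for large $n$, and on it $\delta^2\le C\ell/n$.

**The selected frequency.** Put $U_*=\min(U_n,\ell\sqrt{ng})$, so that $n^{a/2}\le U_*\le n$. Since $ng\le Cn^{1-a}$, Lemma 5 shows that $[1,U_*]\subset\mathcal U$. Treating the cases $|\varphi|\le1/2$ and $|\varphi|>1/2$ separately, we obtain from (11) and Lemma 1 that
$$V_1\le C(V+\delta),\qquad V\le C(V_1+\delta)\qquad\text{on }\mathcal U.\tag{16}$$
Therefore $U_*^2V_1(U_*)\le Cng$ and $\Gamma(U_*/\sqrt L)\le C\sqrt L\,ng/U_*$.

Put $\xi=L\widehat U^2V_1(\widehat U)/N$, so that $\Gamma(\widehat U)=(1+\xi)N/\widehat U$. By minimality,
$$\frac{1+\xi}{\widehat U}\le\frac{C\sqrt L}{U_*}.\tag{17}$$
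In particular $\widehat U\ge1/r$, and Lemmas 3 and 4 apply with $U=\widehat U$.

**Control of the margin.** Lemma 3 gives $I\le C\ell+C\widehat UV_1(\widehat U)$. By (11), the integral in Lemma 4 is at most $C(r+V_1(\widehat U))$. By (3), Lemma 1 and Lemma 2(ii),
$$\|\phi^\pm-H\|^2_{L_2(\mu)}\le C\big(g/\widehat U+L/m\big)\le Crp.$$
Hence $\|\chi_*-H\|^2_{L_2(\mu)}\le C(rp+gV_1(\widehat U))$. The last term of $\mathcal E^\pm$ is negligible by (12) and (14). Using (6), we get
$$\mathcal E^\pm\le C\sqrt{\frac{LgV_1(\widehat U)}n}+\frac{CL\widehat UV_1(\widehat U)}n+o(\rho)\le C\frac g{\widehat U}\big(\sqrt\xi+\xi\big)+o(\rho).$$

**Control of the approximation error.** Substitute $t=U'(|y|-1)$ in (7). By (3), (H1) and Lemma 1,
$$\Delta\int(\phi^\pm-H)\,d\nu=\pm(\pi+o(1))\frac g{\widehat U}+O(L/m).$$
Combining this with (5) yields
$$\pm\Delta(\widehat d^\pm-d)=\frac g{\widehat U}\Big(\pi+o(1)+O\big(\sqrt\xi+\xi\big)\Big)+o(\rho).\tag{18}$$
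Since $\sqrt L\,g/(\ell\sqrt{ng})=o(\rho)$, (17) and (18) prove (8).

**The exact constant.** Assume (H4) and argue along subsequences. If $U_n>\ell\sqrt{ng}$, then (9) follows from (8). Otherwise $V(U_n)=ng/U_n^2\ge\ell^{-2}$, so the terms $\delta$ in (16) are polynomially smaller than $V(U_n)$. The first inequality of (15) gives
$$\Gamma(\widehat U)\le\Gamma((1-\eta)U_n)=(1+o(1))\frac N{(1-\eta)U_n}.$$
The second gives $V(U)\ge cn^\gamma V(U_n)$ for $U\ge(1+2\eta)U_n$. For such $U\in\mathcal U$ we thus have $\Gamma(U)\ge cn^\gamma N/U_n$. It follows that
$$\widehat U\le(1+2\eta)U_n,\qquad(1+\xi)\frac{U_n}{\widehat U}\le\frac{1+o(1)}{1-\eta}.$$
As $\eta$ is arbitrary, $\widehat U/U_n\to1$ and $\xi\to0$, uniformly on our event. Now (18) gives (9). □

**Proof of Corollary 1.** Coverage follows from Theorem 1 and a union bound. Put $F=F_\Delta(1)$. Since $F\sim p\to0$ and $np\to\infty$, the variable $Z_n=(\boldsymbol n(1)-nF)/\sqrt{np}$ is asymptotically standard normal. The normal approximation of the binomial law gives
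$$\overline F=F+\rho\big(Z_n+z_{\alpha-\beta}+o_{\mathbb P}(1)\big),$$
and the same formula with $-z_{\alpha-\beta}$ for $\underline F$. Add (8) or (9). □

### 5.3 Proof of Theorem 3

We write $\widehat k$ for the Fourier transform of $k$.

**Lemma 6.** *Assume (H1)–(H3) and fix $0<s\le1/6$. Let $f_1$ define a process of $\mathscr M_n$, with $f_1\ge f_\pm$ on $\pm[1-3s,1+3s]$ for some numbers $f_\pm\in[0,f^*]$. Let $k\ge-1$ be bounded and supported in $[-s,s]$, with $\int k=0$. Put*
$$f_2(y)=f_1(y)+f_+k(y-1)+f_-k(-y-1).$$
*The laws $P_1,P_2$ of the $n$ increments under $f_1,f_2$ satisfy*
$$\|P_1-P_2\|_{TV}^2\le Cng\,\|\widehat k\varphi\|_2^2+o(1).$$

**The alternatives.** Take $f_1=(1+tH/\sqrt{np})f$, which increases $\lambda_1$ by $t\sqrt{\lambda_1/T}$. Under $f$ and $f_1$, the data are obtained by the same randomization from Poisson variables with means $np$ and $np+t\sqrt{np}$. By the Neyman–Pearson lemma and the central limit theorem, for any events $E_n$,
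$$\liminf P_1(E_n)\ge1-\alpha'\quad\Longrightarrow\quad\liminf\mathbb P(E_n)\ge\Phi(z_{\alpha'}-t).\tag{19}$$

Fix a small $\eta_0>0$ and put $f_\pm=\max(f(\pm1)-\eta_0f^*,0)$. By (H1), Lemma 6 applies for some fixed $s$. If $\int_0^\infty k>0$, passing from $f_1$ to $f_2$ increases $\lambda_1$ by at least $(1-2\eta_0)f^*\int_0^\infty k$.

Let $E_n$ be the event that $\widetilde\lambda_n\ge\int Hf_2$. Then $P_2(E_n)\ge1-\alpha$. In view of (19), it remains to make $\int_0^\infty k$ large while keeping $ng\|\widehat k\varphi\|_2^2$ small.

**The general case.** Define
$$\omega(u)=\frac{|\varphi(u)|^{-2}-1}{u\,U_nV(U_n)}\mathbb 1_{[1,U_n]}(u),\qquad Q(y)=\int\omega(u)\frac{\cos(uy)}u\,du,\qquad k=-c_0\big(\theta(\cdot/s)Q\big)'.$$
Then $\int\omega\le1$ and $Q(0)=1/U_n$, and
$$\|\omega\varphi\|_2^2\le\frac1{U_n^2V(U_n)}=\frac1{ng}.$$
Since $|Q|,|Q'|\le1$, we have $|k|\le1$ for small $c_0$. Also $\int_0^\infty k=c_0/U_n$.

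Extend $\omega$ evenly. Then $|\widehat k|\le c_0\,\omega*\varpi$ for a fixed rapidly decreasing function $\varpi$. When $\omega(u-v)\neq0$, the ratio $|\varphi(u)/\varphi(u-v)|$ is at most $n$ by Lemma 5. It is at most 2 if in addition $|v|\le n^{a/4}$, by (13). Young's inequality gives
$$\|\widehat k\varphi\|_2\le Cc_0\|\omega\varphi\|_2.\tag{20}$$
Thus $\|P_1-P_2\|_{TV}\le Cc_0+o(1)$. Taking $c_0$ small proves the first assertion.

**The regularly varying case.** Argue along subsequences. If $U_n>\ell\sqrt{ng}$, then $f^*/U_n=o(\sqrt{\lambda_1/T})$, and it suffices to take $k=0$ and to increase $t$ slightly. Otherwise take $\gamma$ from (15), applied with $\eta_0$.

The $2\pi$-periodic function equal to $y$ on $(-\pi,\pi)$ has distributional derivative at most 1. A translate of one of its Fejér means is therefore a trigonometric polynomial $P$ with mean zero, $P'\le1$ and $P(0)\ge\pi-\eta_0$. Put $U=(1+2\eta_0)U_n$, $s_n=n^{\gamma/2}/U$ and
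$$k(y)=-(1-\eta_0)\frac d{dy}\Big[\theta(y/s_n)\frac{P(Uy)}U\Big].$$
For large $n$ we have $s_n\le s$ and $k\ge-1$, and
$$\int_0^\infty k\ge\frac{(1-\eta_0)(\pi-\eta_0)}{(1+2\eta_0)U_n},\qquad\|k\|_2^2\le Cs_n.$$
All frequencies of $P(U\cdot)$ have modulus at least $U$, and $s_nU=n^{\gamma/2}$. So $\widehat k$ is negligible on $\{|u|\le(1+\eta_0)U_n\}$. By (15),
$$ng\,\|\widehat k\varphi\|_2^2\le Cn^{-\gamma}s_nU_n+o(1)\to0.$$
Letting $\eta_0\to0$ proves the second assertion. For lower confidence bounds, replace $t$ by $-t$ in $f_1$, and $k(y)$ by $k(-y)$. □

### 5.4 Proof of Theorem 4

Again take $\varepsilon=1$. We have $\Theta^-\le\mathbb 1_{(1,\infty)}$ and $\Theta^+\ge\mathbb 1_{[1,\infty)}$. Integration by parts against the positive measure $-df$ gives
$$\int(\Theta^-)'f\le f(1+)\le f(1-)\le\int(\Theta^+)'f.$$
So (i) follows from Proposition 1.

For (ii), note that $g\asymp\Delta$ and, by (12), $n^{a/4}\le W_n\le CT^{1/3}$. By (13), $|\varphi|^{-2}\le8T$ on $[0,W_n]$: otherwise $|\varphi|^{-2}\ge2T$ on a subinterval of $[1,W_n]$ of length 1. On the event of Section 5.2 we thus have $W_n/2\in\mathcal U$, and (11) gives $U\ge W_n/2$.

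By (3), both integrals above differ from $f(1)$ by $O(1/U)$. For $\phi=(\Theta^\pm)'$ we have $|w|\le C$ and $\|\phi\|_2^2\le CU$. The decomposition used in the proof of Lemma 3 gives (14), since differentiation only multiplies the transform by $u$.

The definition of $U$ gives $U+I\le CT/U^2$. Lemmas 2(ii) and 4 give $\|\chi_*\|_{L_2(\mu)}^2\le C\Delta T/U^2$. By (6), $\mathcal E^\pm\le C\Delta/U$, which proves the upper bound.

For the lower bound, put
$$\omega=\frac{W_n}{T}|\varphi|^{-2}\mathbb 1_{[1,W_n]},\qquad Q(y)=\int\omega(u)\frac{\sin(uy)}u\,du,\qquad k=c_0\big(\theta(\cdot/s)Q\big)'.$$
Then $|Q|,|Q'|,|Q''|\le1$, $\ k(0)=c_0/W_n$ and $\|\omega\varphi\|_2^2=1/T$. Inequality (20) holds with the same proof.

Apply Lemma 6 with $f_1=f$, $f_+=f(1)/2$ and $f_-=0$. For $s$ small and then $c_0$ small, $f_2$ is nonincreasing on $[1/2,3/2]$ and $\|P_1-P_2\|_{TV}\le1/2-\alpha$. A valid interval therefore contains both $f(1)$ and $f_2(1)$ with probability at least $1/2-\alpha$. □

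## 6 Appendix

### 6.1 Proof of Lemma 1

Put $q=L/m$. We may assume $q<1/2$, since otherwise $\delta>1/4$. Let $D_0$ be the smallest $t\ge0$ with $\mu(|y|>t)\le q$. Then $\mu(|y|\ge D_0)\ge q$, so $D\ge8(D_0+\varepsilon)$ outside an event of probability $e^{-L}$.

The grid of mesh $1/(n(D_0+\varepsilon))$ has at most $M=n^2(D_0+\varepsilon)/\varepsilon$ points in $(0,n/\varepsilon]$. By Hoeffding's inequality, for each block $i=1,2$ and outside an event of probability $2e^{-L}$:

- $|\varphi_i-\varphi|\le2\sqrt{(L+\log(4M))/m}$ on the grid;
- the empirical mass of $\{|y|>D_0\}$ is at most $q+\sqrt{q/2}$.

Passing to the preceding grid point changes $\varphi_i-\varphi$ by at most $2/n+4q+\sqrt{2q}\le5\sqrt q$. Since $4M\le(nD/\varepsilon)^2$, the total is at most $\delta$. This proves the first two assertions.

For the third, write $X_\Delta=Y'+Z$ with independent terms. Here $Z$ is compound Poisson, and its Lévy measure is a part of $\Delta\nu|_{(2D_0,\infty)}$ of mass $t\le\log2$. If $Z\ne0$, then $Y'$ and $X_\Delta$ cannot both lie in $[-D_0,D_0]$. Hence
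$$1-q\le e^{-t}\,\mathbb P(|Y'|\le D_0)+(1-e^{-t})\,\mathbb P(|Y'|>D_0)\le e^{-t}.$$
This excludes $t=\log2$, so $\Delta\nu((2D_0,\infty))\le-\log(1-q)\le2q$. The negative half-line is treated in the same way. □

### 6.2 Proof of Lemma 2

(i) For $\eta\le1$ and $Y'\sim\mu_\eta$,
$$\log\mathbb Ee^{\pm tY'}\le\Delta|b(\eta)|t+\Delta\sigma^2(\eta)t^2e^{t\eta}.$$
We have $h(\eta)\le2h(1)/\eta^2$, so this is bounded for $t=a\ell/(2\eta)$. Thus $\mu_\eta(|y|>s)=O(n^{-as/(2\eta)})$.

(ii) Take $\eta$ from (i) with $s=1/5$. The event that some jump exceeds $\eta$ has probability at most $\Delta\lambda_\eta=O(p)$. On this event, the first such jump is independent of the rest and has density at most $\lambda_\eta^{-1}\sup_{|y|>\eta}f$. The corresponding part of $\mu$ thus has density $O(g)$.

(iii) Fix a small $s$ and take $\eta<s$ as in (i). Outside an event of probability $O(p^2+n^{-20})$, at most one jump exceeds $\eta$ and the rest of the increment is at most $s$ in absolute value. Since $|\lambda_{1\pm s}-\lambda_1|\le Csf^*$, letting $s\to0$ gives $F_\Delta(1)\sim p$.

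A single jump in $\pm[1+2s,1+3s]$ gives $\mu(1<|y|\le2)\ge cg$, and (ii) gives the reverse bound. Chernoff's inequality then controls $N$.

Finally, (H3) implies $T\le Cn$. By (H2), a jump larger than $n^{5/a}$ occurs in $[0,T]$ with probability $O(n^{-3})$. Without such jumps, the increments have second moment $O(n^{10/a})$, and Markov's inequality gives the bound on $D$. □

### 6.3 Proof of Lemma 3

By (3), $\phi^\pm$ is uniformly bounded and has uniformly bounded variation. It is supported in $[-D,D]$. This gives the first two bounds.

Write $\phi^\pm(y)=\phi_0(y)+\phi_1(y-1)+\phi_1(-y-1)$, where $\phi_1(y)=\theta(y)B^\pm(U'y)$. The function $\phi_0$ is smooth, with $\|\phi_0^{(j)}\|_1\le C_j$ for $j\ge1$. Its transform therefore satisfies (14).

For $|u|\ge U''$, put $t=|u|-U'\ge|u|/(2\ell)$. There is a Schwartz function $\theta_t$ with spectrum in $(-t,t)$ and $\|\theta-\theta_t\|_1\le C_jt^{-j}$. The function $B^\pm(U'\cdot)$ is bounded and has spectrum in $[-U',U']$, so the transform of $\theta_tB^\pm(U'\cdot)$ vanishes at $u$. Hence $|\widehat\phi_1(u)|\le C_jt^{-j}$ for every $j$. This implies (14), because $t\ge|u|^{1/2}$ for large $n$. □

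### 6.4 Proof of Lemma 4

Let $\nu_1=\Delta\nu|_{\{|y|>r\}}$, and write $\Delta\psi=\psi_0+\psi_1$ with $\psi_1(u)=\int(e^{iuy}-1)\nu_1(dy)$. We have $\Delta h(r)\le2n^{-3a/5}\le r$. Define
$$\chi_0(y)=\int_{-U}^Ue^{iuy-\psi_0(u)}w(u)\,du.$$
On $[-U,U]$ we have $|e^{-\psi_0}|\le1/|\varphi|\le\sqrt n$, so $|\chi_0|\le Cn^{3/2}$.

**Localization.** For $j\ge2$, $|\psi_0^{(j)}|\le r^j$. By the Cauchy–Schwarz inequality,
$$|\psi_0'(u)|\le\Delta|b(r)|+\sqrt{\Delta\sigma^2(r)}\sqrt{2\Delta\Psi(u)}\le2r\sqrt\ell,\qquad|u|\le U.$$
Take a smooth $\vartheta$ supported in $[-U,U]$ and equal to 1 on $[-U'',U'']$, with $|\vartheta^{(j)}|\le C_j(\ell/U)^j$. By (14), $\chi_0=\phi*K$ up to a negligible term, where
$$K(x)=\frac1{2\pi}\int e^{iux-\psi_0(u)}\vartheta(u)\,du.$$
Integration by parts gives $|K(x)|\le C_jn^{3/2}(r\ell/|x|)^j$. Since $\phi$ vanishes on $[-1/2,1/2]$, the function $\chi_0$ is negligible on $[-1/4,1/4]$.

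**Small jumps.** We have $|e^{-\psi_0}-1|\le C(1\wedge r|u|)/|\varphi|$. By Plancherel's identity, $\|\chi_0-\phi\|_2^2$ is at most $C$ times the integral in the statement, plus a negligible term.

**Large jumps.** Let $\Pi$ be the compound Poisson law with Lévy measure $\nu_1$, and put $\widetilde\mu=\mu*\Pi$. The corresponding Lévy density is at most $2f$, and the corresponding value of $\Delta h(1)$ is at most $3n^{-a}/r\le n^{-a/2}$. So the proof of Lemma 2(ii) applies to $\widetilde\mu$. Together with the localization, it gives
$$\int(\chi_0-\phi)^2d\widetilde\mu\le Cg\|\chi_0-\phi\|_2^2+O(n^{-10}),$$
$$\int\phi^2d\widetilde\mu\le C\min\{p\|\phi\|_\infty^2,\,g\|\phi\|_2^2\}+O(n^{-10}).$$

Now $\chi_*(y)=\int\chi_0(y+t)\,\varrho(dt)$, where $\varrho=e^{\nu_1(\mathbb R)}\sum_{j\ge0}(-\nu_1)^{*j}/j!$. The measure $|\varrho-\delta_0|$ has mass $O(r)$ and is at most $C\Pi$. By the Cauchy–Schwarz inequality,
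$$\|\chi_*-\chi_0\|_{L_2(\mu)}^2\le Cr\int\chi_0^2\,d\widetilde\mu.$$
Since $\mu\le C\widetilde\mu$, the lemma follows. □

### 6.5 Proof of Lemma 5

By (12), $U^2V(U)\le Cn^{a/2}<ng$ at $U=n^{a/2}$, so $U_n\ge n^{a/2}$.

Suppose that $|\varphi(u_0)|^{-2}=8ng$ for some $u_0\in[0,U_n]$. Then $u_0\ge2$, and (13) gives $|\varphi|^{-2}\ge2ng$ on $[u_0-1,u_0]$. Hence $U_n^2V(U_n)\ge2ng-1$, a contradiction.

For the second part, put $x_n=2\Delta\Psi(U_n)$ and $y_n=\log(ng/U_n)$. Then $a\ell/3\le y_n\le\ell$ and $V(U_n)=e^{y_n}/U_n\ge\ell^{-2}$. In the original scale, the frequencies $U_n$ and $n^{-a/4}U_n$ tend to infinity. So by [3, §1.5], for each $t>0$,
$$\sup_{|u|\le tU_n}\frac{\Psi(u)}{\Psi(U_n)}\to t^\kappa,\qquad\inf_{|u|\ge tU_n}\frac{\Psi(u)}{\Psi(U_n)}\to t^\kappa.\tag{21}$$
Restricting the integral $V(U_n)$ to $[tU_n,U_n]$ and letting $t\uparrow1$ gives $x_n\le(1+o(1))y_n$.

Fix $\gamma'\in(0,a/4)$. Potter's bound [3, §1.5] gives
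$$\sup_{|u|\le n^{-\gamma'}U_n}\Delta\Psi(u)\le C\ell n^{-\gamma'\kappa/2}\to0.$$
By (12), these frequencies contribute at most $Cn^{-a/2}$ to $V$. Hence, for $0<t\le1$,
$$V(tU_n)\le Cn^{-a/2}+n^{\gamma'}U_n^{-1}\exp\big\{x_n(t^\kappa+o(1))\big\}.\tag{22}$$
Taking $t=1$ and $\gamma'$ arbitrarily small shows that $x_n\sim y_n$. The first inequality of (15) follows from (22) with $t=1-\eta$ and $\gamma'$ small. The second follows from (21) with $t=1+\eta$. □

### 6.6 Proof of Lemma 6

By the triangle inequality, we may perturb one side at a time. Consider the positive side, and take $\eta<1/2$ from Lemma 2(i) for the given $s$.

Under both hypotheses an increment is the sum of three independent terms:

- a variable with law $\mu_\eta$;
- a compound Poisson variable with intensity $v=6s\Delta f_+\le1$;
- a remainder, whose law is the same under both hypotheses.

The two jump densities are $q_1=(6s)^{-1}\mathbb 1_{[1-3s,1+3s]}$ and $q_2=q_1+(6s)^{-1}k(\cdot-1)$.

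Let $\mathsf h$ be the Hellinger distance, which decreases under convolution. Replacing one jump at a time gives
$$\mathsf h(\mu_\eta*q_1^{*j},\mu_\eta*q_2^{*j})\le j\,\mathsf h(\mu_\eta*q_1,\mu_\eta*q_2).$$
By convexity, the squared distance between the two laws of an increment is at most $(v+v^2)\,\mathsf h^2(\mu_\eta*q_1,\mu_\eta*q_2)$.

On $[1-2s,1+2s]$ we have $\mu_\eta*q_1\ge1/(12s)$. Outside this interval, $|\mu_\eta*(q_1-q_2)|$ has mass at most $2\mu_\eta(|y|>s)$. The squared distance is therefore at most
$$4g\|\mu_\eta*k\|_2^2+O(n^{-20}).$$
Finally, $|\widehat\mu_\eta|\le2|\varphi|$ because $\Delta\lambda_\eta\to0$. Plancherel's identity and the subadditivity of $\mathsf h^2$ over the $n$ increments complete the proof. □
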